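# From Ghost State to Nominals in Structured Proofs for Polynomial Hybrid Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proof language Kaisar of Bohrer and Platzer lets proofs in differential dynamic logic (dL) mention past states through nominals. Its metatheory shows that references to individually named states are resolved correctly. We extend nominals to first-order past-time formulas, which range over all iterations of a loop and all instants of a continuous evolution. For hybrid programs with polynomial terms and first-order tests, we prove two conditions equivalent. The first is that every temporal subformula can be read off, in real arithmetic, from finitely many real ghost variables that are updated in any way whatsoever. The second is that every temporal subformula can be read off from finite control and boundedly many stored copies of past states.

The equivalence yields one new proof rule. The rule is always sound, and it is relatively complete for the formulas just described. Together with the invariance axioms of Platzer and Tan, it proves without an oracle every history property that has a Hoare-style proof with such ghosts and real-arithmetic invariants.

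## 1 Introduction

A cyber-physical system (CPS) is often judged by where it has been as well as by where it is. An aircraft should never have lost too much altitude, and a cleaning robot should have covered a given region. Differential dynamic logic (dL) [22] verifies hybrid systems models of CPS, but its postconditions see only the final state. The traditional remedy is ghost state [20]: the proof author adds variables and updates them so that they summarize the past. Finding the summary takes insight, and showing that it means what was intended is a further task.

Kaisar [6] automates part of this work. An author names a state $\lambda$ and later writes the *nominal term* $\lambda(\theta)$ for the value that $\theta$ had there. Bohrer and Platzer prove that these terms have the intended values, which they call nominal term correspondence. They also prove that Kaisar is sound and proves whatever the dL sequent calculus proves. Each name stands for one state, and names introduced in a choice or a loop are invisible after it. The successor language [7] has more liberal labels, but a reference still addresses a labeled point of the program.

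A running maximum, or the region swept by a moving robot, depends on uncountably many states that carry no label. Here ghosts appear stronger than nominals. A ghost may hold any real number, whereas a nominal can only hold a state that occurred.

In this paper we determine how far nominals reach. We consider hybrid programs with polynomial terms and first-order tests, and *history formulas*, which freely nest real quantifiers and the temporal operator "since". Such a formula is *ghostable* if each of its temporal subformulas can be read off from finitely many real numbers by a formula of real arithmetic. Nothing is assumed about how these numbers are obtained.

- **Nominal correspondence** (Theorem 5.6, Corollary 5.7). A history formula is ghostable if and only if its temporal subformulas can be resolved by finite control and boundedly many nominals, which are rebound finitely often in each run. The resolving formulas are computable from the program, the formula and a complexity bound. The condition on subformulas cannot be dropped (Proposition 5.8).
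- **Soundness and completeness** (Theorems 5.12, 5.13 and 5.15). One rule reduces history postconditions to arithmetic ones. It is sound for all history formulas and relatively complete for the ghostable ones. With the axioms of [23], it needs no oracle for properties that have a ghost proof with arithmetic invariants.

Thus, for these programs, the correspondence of [6] extends from named states to every history formula whose temporal subformulas can be translated to arithmetic over ghost state at all. We make no claim about efficiency.

The main difficulty is to keep the number of nominals independent of the length of the run, since new information is computed from old information at every step. We attach a canonical family of algebraic varieties to the value of a formula. We then show that a new member depends only on current data and on members of strictly larger dimension. Chains of dependence are therefore no longer than the dimension of the space.

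Section 2 recalls dL and some real geometry. Section 3 introduces history formulas, and Section 4 gives the nominal mechanism and its proof rule. Section 5 develops the metatheory. Section 6 discusses related work.

## 2 Background: Differential Dynamic Logic

Hybrid programs over real variables $x=(x_1,\dots,x_n)$ are generated by
$$\alpha,\beta ::= x_i:=\theta \mid x_i:=* \mid\ ?Q \mid \{x'=f(x)\,\&\,Q\}\mid \alpha;\beta\mid\alpha\cup\beta\mid\alpha^*.$$
A differential equation (ODE) runs for any duration during which the domain $Q$ holds. The formulas $[\alpha]P$ and $\langle\alpha\rangle P$ say that $P$ holds after all runs and after some run, respectively.

Throughout, $\theta$ and $f$ are polynomial with rational coefficients. Tests and domains are formulas of first-order real arithmetic, $\mathrm{FOL}_{\mathbb R}$. Variables that an ODE does not mention have derivative zero.

**Model 1 (Rover).** A rover moves on a circular track and may change its angular speed $x_3$. The state before each change is named *turn*.
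$$\big(\,((\mathbf{state}\ \mathit{turn};\ x_3:=*)\ \cup\ ?\mathit{true});\ \{x_1'=-x_3x_2,\ x_2'=x_3x_1\}\,\big)^*$$

### 2.1 Real Geometry

For $K\ge1$, a subset of $\mathbb R^k$ is *$K$-simple* if it is a Boolean combination of at most $K$ sets $\{p>0\}$, with $p$ a real polynomial of degree at most $K$. The $K$-simple sets are the instances of a single $\mathrm{FOL}_{\mathbb R}$ formula with parameters, so being $K$-simple is a first-order condition. Conversely, by quantifier elimination, all instances of a given formula are $K$-simple for a computable $K$.

A *variety* is an irreducible real algebraic set. A proper algebraic subset of a variety $V$ has smaller dimension, and so has the relative boundary of any semialgebraic subset of $V$. Let $\operatorname{Reg}V$ be the set of points near which $V$ is a $C^1$ submanifold of dimension $\dim V$. It is open in $V$ and first-order definable from $V$, and its complement in $V$ has smaller dimension [5]. We also use four known facts.

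**(F1) Cells** [4, 5]. Given finitely many $\mathrm{FOL}_{\mathbb R}$-definable subsets of $\mathbb R^j\times\mathbb R^k$, one can compute a compatible cylindrical decomposition whose cells are definable and are built from analytic functions. The projected cells partition $\mathbb R^j$, and the nonempty fibers of cells are connected analytic manifolds. If $E$ is a cell and $b$ is an analytic curve from an open interval into its projection, then $\{(t,z):(b(t),z)\in E\}$ is a connected analytic manifold that projects onto the interval.

**(F2) Zariski closures** [5, 14, 24]. The Zariski closure of a semialgebraic set has the same dimension as the set. It is irreducible if the set is a connected analytic manifold. For $K$-simple subsets of $\mathbb R^k$, the number of irreducible components, and the degree of the equations needed to define them, have bounds computable from $K$ and $k$.

**(F3) O-minimality** [11]. The real field with restricted analytic functions, $\mathbb R_{\rm an}$, is o-minimal. Its definable subsets of $\mathbb R$ are finite unions of points and intervals, and its definable sets have cell decompositions.

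**(F4) Local progress** [18, 23]. Let $\gamma$ solve a polynomial ODE with $\gamma(0)=u$, and let $L$ be the Lie derivative, with $z$ held constant. For a polynomial $p(u,z)$ one can compute $\nu$ such that $p(\gamma(\cdot),z)$ vanishes identically iff $L^jp(u,z)=0$ for $0\le j\le\nu$. For a $\mathrm{FOL}_{\mathbb R}$ formula $P(u,z)$ one can compute a formula $P^+(u,z)$ which holds iff $P(\gamma(t),z)$ holds for all small $t>0$. The formula $P^-$ does the same for $t<0$.

## 3 First-Order History Formulas

History formulas use the program variables $x$ and *rigid* variables $z=(z_1,\dots,z_k)$, which do not occur in the program:
$$\varphi,\psi ::= P(x,z)\mid\neg\varphi\mid\varphi\wedge\psi\mid\exists z_i\,\varphi\mid\varphi\mathbin{\mathsf S}\psi .$$
Here $P$ is a $\mathrm{FOL}_{\mathbb R}$ formula. The formula $\varphi\mathbin{\mathsf S}\psi$ says that $\psi$ held earlier and $\varphi$ has held in between. We write $\mathsf{once}\,\psi$ for $\psi\vee(\mathit{true}\mathbin{\mathsf S}\psi)$.

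**Examples.** Let $\mathbf{state}\ \lambda$ abbreviate $\ell:=i;\ \ell:=0$, where $i\ne0$ numbers the name and $\ell$ is a program variable that is otherwise $0$. Let the formula $\lambda$ mean $\ell=i$. The nominal term of [6] is expressed by
$$\lambda(\theta)=z_1\quad\equiv\quad(\lambda\wedge\theta=z_1)\ \vee\ \big(\neg\lambda\wedge(\neg\lambda\mathbin{\mathsf S}(\lambda\wedge\theta=z_1))\big).$$
This refers to the latest visit to $\lambda$. It remains meaningful after choices and loops, as for *turn* in Model 1. The following formulas use no names.

- $\mathsf{once}(x_1\ge z_1)$ describes the running maximum of $x_1$.
- $\mathsf{once}\,\exists z_2\,(x_1=z_2\wedge\mathsf{once}(x_1-z_2\ge z_1))$ describes its largest drop.
- $\mathit{covered}\equiv\mathsf{once}((x_1-z_1)^2+(x_2-z_2)^2\le1)$ describes the region swept by a unit disc.

**Definitions.** Fix a program $\alpha$ and a history formula $\Phi$. The letter $\chi$ ranges over the *temporal subformulas* of $\Phi$, those of the form $\varphi\mathbin{\mathsf S}\psi$.

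**Definition 3.1 (Traces).** The *trace* of a run is a function $\eta:T\to\mathbb R^n$ on a compact set $T\subseteq\mathbb R$ of *positions*. Initially $T=\{0\}$. An assignment adds the position $\max T+1$, carrying the new state; we call this a *jump*. An evolution of duration $r$ adds $(\max T,\max T+r]$, carrying the solution; we call this a *flow*, and the trace records its ODE. A test adds nothing.

**Definition 3.2 (Values).** The *value* $[\![\varphi]\!]_t\subseteq\mathbb R^k$ is the set of $z$ for which $\varphi$ holds at position $t$. Atoms are evaluated in $\eta(t)$, and connectives and quantifiers are standard. For $\chi=\varphi\mathbin{\mathsf S}\psi$, we have $z\in[\![\chi]\!]_t$ iff one of the following holds:

- $z\in[\![\psi]\!]_s$ for some position $s<t$, and $z\in[\![\varphi]\!]_r$ for all positions $r\in(s,t)$;
- $z$ lies in the *seed* of $\chi$, and $z\in[\![\varphi]\!]_r$ for all positions $r<t$.

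Seeds are semialgebraic sets, and they are empty unless stated otherwise. They allow evaluation to resume from a given *configuration*, which is a state together with one set for each $\chi$. The configuration at $t$ is $(\eta(t),([\![\chi]\!]_t)_\chi)$.

The formula $[\alpha]\Phi$ says that $\Phi$ holds, for the current $z$, at the last position of every trace of $\alpha$ from the current state. The formula $\langle\alpha\rangle\Phi$ says this of some trace.

**Definition 3.3 (Ghostable formulas).** $\Phi$ is *ghostable* on a set of traces if there are $\mathrm{FOL}_{\mathbb R}$ formulas $\rho_\chi(y,x,z)$ such that, at every position $t$ of every trace in the set, some real vector $y$ satisfies
$$[\![\chi]\!]_t=\{z:\rho_\chi(y,\eta(t),z)\}\quad\text{for all }\chi .$$

Call a configuration $K$-simple if all its sets are. Then $\Phi$ is ghostable iff, for some $K$, all configurations on these traces are $K$-simple.

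Nominal terms, maxima and largest drops are ghostable for every program, because their temporal subformulas denote hyperplanes, half-spaces or the empty set. The formula *covered* is ghostable for Model 1, where the points visited so far form a circular arc. It is not ghostable for $(x_1:=*;\,x_2:=*)^*$, where its value can have any number of components.

## 4 Kaisar with Recall

**Schedules.** A *memory* $m=(q,g_1,\dots,g_N)$ consists of a *mode* $q\in\{1,\dots,M\}$ and $N$ *nominals* $g_i\in\mathbb R^n$. *Decoders* are $\mathrm{FOL}_{\mathbb R}$ formulas $D_\chi(m,x,z)$. In state $x$, the memory $m$ *describes* the configuration whose sets are $\{z:D_\chi(m,x,z)\}$.

A *segment* is a single position or an open interval within a flow. An *initial part* of a trace is a nonempty downward closed set of positions.

**Definition 4.1 (Schedules).** A *schedule* for an initial part partitions it into finitely many segments and assigns a memory to each. Every nominal of a segment must equal a nominal of the preceding segment or, if the segment is a single position, the state at that position. The schedule is *correct* if at each position its memory describes the configuration.

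Thus nominals are only ever copied, and a discarded state cannot be fetched back.

**Local checks.** A program can guess a schedule and verify it as it runs. For a subformula $\varphi$, let $\hat\varphi(m,x,z)$ be the result of replacing its maximal temporal subformulas by their decoders. For $\chi=\varphi\mathbin{\mathsf S}\psi$ and a given ODE, define
$$\begin{aligned}
\mathit{Next}_\chi(m,x,z)&\equiv\hat\psi\vee(\hat\varphi\wedge D_\chi),\\
\mathit{Enter}(m^\circ,m,x)&\equiv\textstyle\bigwedge_\chi\forall z\,\big(D_\chi^+\leftrightarrow\hat\varphi^+\wedge(\hat\psi^+\vee\mathit{Next}_\chi(m^\circ,x,z))\big),\\
\mathit{Keep}(m,x)&\equiv\mathit{Enter}(m,m,x)\wedge\textstyle\bigwedge_\chi\forall z\,(D_\chi\leftrightarrow D_\chi^-).
\end{aligned}$$
Omitted arguments are $(m,x,z)$.

**Monitored programs.** Fix a *budget* $K$. Theorem 5.6 computes $N$, $M$ and decoders for it. Lemma 5.10 computes, for each ODE, a formula $\mathit{Over}(m,x)$ which says that the flow exceeds the budget immediately. The variables $m,m^\circ,x^\circ,h,e,\mathit{ok}$ below are fresh.

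The program $\mathit{pick}$ sets $m^\circ:=m$. It then chooses any mode and sets each $g_i$ to $x$ or to some $g_j^\circ$. For formulas $R=(R_\chi)$, let $\mathit{Simple}(R)$ say that each defines a $K$-simple set of $z$. Put
$$\mathit{sync}(R)\equiv\mathit{pick};\ \Big(?\textstyle\bigwedge_\chi\forall z\,(D_\chi\leftrightarrow R_\chi)\ \cup\ (?\neg\mathit{Simple}(R);\ \mathit{ok}:=0)\Big).$$

The program $\alpha^K$ is obtained from $\alpha$ by two replacements. Each assignment $\beta$, of either kind, becomes
$$(?\mathit{ok}=0;\ \beta)\ \cup\ \big(?\mathit{ok}=1;\ x^\circ:=x;\ \beta;\ \mathit{sync}(\mathit{Next}(m^\circ,x^\circ,z))\big).$$
Each ODE $\beta\equiv\{x'=f\,\&\,Q\}$ becomes $?Q;\ (\mathit{leg}\cup\mathit{quit}\cup(?\mathit{ok}=0;\beta))^*$, where
$$\begin{aligned}
\mathit{leg}\equiv{}&?\mathit{ok}=1;\ \mathit{pick};\ ?\mathit{Enter}(m^\circ,m,x);\ h:=0;\ e:=*;\ ?e>0;\\
&\{x'=f,\,h'=1\ \&\ Q\wedge h\le e\wedge(0<h<e\to\mathit{Keep}(m,x))\};\\
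&?h=e;\ \mathit{sync}(D^-(m^\circ,x,z)),\\[2pt]
\mathit{quit}\equiv{}&?(\mathit{ok}=1\wedge\mathit{Over}(m,x));\ \mathit{ok}:=0;\ h:=0;\ \{x'=f,\,h'=1\,\&\,Q\};\ ?h>0 .
\end{aligned}$$
The clock $h$ and the guessed duration $e$ only delimit segments. Finally, let
$$\mathit{init}\equiv\mathit{ok}:=1;\ g_1:=x;\ \dots;\ g_N:=x;\ \mathit{sync}(\mathit{false}).$$

**The rule.** The author supplies only the number $K$. The premise is an ordinary dL sequent with an arithmetic postcondition:
$$\frac{\Gamma\vdash[\mathit{init};\alpha^K]\,(\mathit{ok}=1\wedge\hat\Phi)}{\Gamma\vdash[\alpha]\,\Phi}\ \ \mathbf{recall}\ K$$
The diamond form has $\langle\cdot\rangle$ in both places.

## 5 Metatheory

Wrong guesses make $\alpha^K$ block, so **recall** can be sound only if right guesses always exist. We therefore prove nominal correspondence first.

For a fixed trace, each set $\{(t,z):z\in[\![\varphi]\!]_t\}$ is definable in $\mathbb R_{\rm an}$, because flows are analytic on compact intervals. In particular, for fixed $z$ a truth value changes only finitely often.

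**Lemma 5.1 (Unfolding).** *Fix $z$ and $\chi=\varphi\mathbin{\mathsf S}\psi$, with any seeds. Write $\mathit{next}(a)$ for the truth value of $\psi\vee(\varphi\wedge\chi)$ at $a$.*

1. *After a jump from $a$, the truth value of $\chi$ is $\mathit{next}(a)$.*
2. *If $\varphi,\psi$ have constant truth values $\varphi_0,\psi_0$ on an open segment $(a,b)$, then $\chi$ has the truth value $\varphi_0\wedge(\psi_0\vee\mathit{next}(a))$ throughout $(a,b]$.*

*Proof.* After a jump, the witness for $\chi$ is either $a$, or an earlier position or the seed. These cases give the two disjuncts of $\mathit{next}(a)$. At $t\in(a,b]$, every witness needs $\varphi_0$, since $(a,t)$ is nonempty. Given $\varphi_0$, a witness in $(a,t)$ exists iff $\psi_0$ holds, and any other exists iff $\mathit{next}(a)$ holds. ∎

### 5.1 Nominal Correspondence

We first study one formula $\chi=\varphi\mathbin{\mathsf S}\psi$ and write $S_t=[\![\chi]\!]_t$. Suppose that the positions under consideration are partitioned into finitely many segments and carry real vectors $u(t)$, such that:

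- On each open segment, $u$ agrees with a solution $\gamma$ of one of finitely many given polynomial ODEs, and $\gamma$ extends beyond both endpoints.
- The truth of $\varphi$ and $\psi$ at $(t,z)$ is determined by the signs of $p(u(t),z)$, for $p$ in a given finite set $\mathcal P$ of polynomials.
- Every $S_t$ is $K$-simple.

A quantity is *bounded* if it has a bound computable from $\mathcal P$, the ODEs and $K$. A formula, or a function defined by one, is *fixed* if it belongs to a finite list of $\mathrm{FOL}_{\mathbb R}$ formulas computable from the same data. Neither the bounds nor the lists depend on the trace. We say that a set is *constant* on $Y$ if its indicator function is.

On an open segment, let $Z_p$ be the set of $z$ for which $p(\gamma(\cdot),z)$ vanishes identically. By (F4) it is algebraic, and a fixed formula defines it from any one value $\gamma(t)$. Call $z$ *quiet at $t$* if, for each $p\in\mathcal P$, either $z\in Z_p$ or $p(u(t),z)\neq0$. Each $z$ is quiet at all but finitely many positions of the segment. On a single-position segment we put $Z_p=\emptyset$ and call every $z$ quiet.

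For a variety $V\subseteq\mathbb R^k$, define
$$\begin{aligned}
A(V)&=(V\setminus\operatorname{Reg}V)\ \cup\textstyle\bigcup_{p:\,V\not\subseteq Z_p}(V\cap Z_p),\\
B_t(V)&=\{z\in V\setminus A(V): z\text{ is quiet at }t\text{ and }S_t\text{ is not locally constant on }V\text{ at }z\}.
\end{aligned}$$
Both sets have smaller dimension than $V$. The *children* of $V$ are the irreducible components of the Zariski closure of $A(V)$ and those of the Zariski closure of $B_t(V)$. The *tree* at $t$ is the least set of varieties that contains $\mathbb R^k$ and is closed under children.

By (F2) and induction on depth, trees have boundedly many members. Moreover, all members and all these closures are defined by equations of some bounded degree $\Delta$.

The *code* of a member $V$ is the matrix, in the monomial basis, of the orthogonal projection of $\mathbb R[z]_{\le\Delta}$ onto the polynomials that vanish on $V$. A fixed formula defines $V$ from its code. Conversely, if a fixed formula defines a Zariski dense subset of $V$ from some parameters, then the code is a fixed function of those parameters.

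**Lemma 5.2 (Stability).** *The partition has a finite refinement such that, on each open segment, the tree is constant and so is the Zariski closure of $B_t(V)$ for each member $V$.*

*Proof.* The set $A(V)$ is constant on a segment. By induction on depth, it suffices to show for one $V$ that the closure of $B_t(V)$ is piecewise constant. Let $\mathcal I_t$ be the space of polynomials of degree at most $\Delta$ that vanish on $B_t(V)$. By (F3), we may refine so that $\dim\mathcal I_t$ is constant.

Let $z\in B_t(V)$. Each $p$ has $V\subseteq Z_p$ or $p(u(t),z)\ne0$. So all signs are constant on a neighborhood of $(t,z)$ in $\mathbb R\times V$. By Lemma 5.1, $S$ does not depend on time there, and hence $z\in B_s(V)$ for $s$ near $t$.

Finitely many points of $B_t(V)$ determine $\mathcal I_t$. Therefore $\mathcal I_s\subseteq\mathcal I_t$ for $s$ near $t$. The dimensions agree, so $\mathcal I_t$ is locally constant, and thus constant on the segment. ∎

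From now on the partition is refined in this way, so each segment has one tree.

**Lemma 5.3 (Reading).** *$S_t$ is defined by a fixed formula from $u(t)$ and the codes $c$ of the tree at $t$.*

*Proof.* For a member $V$, let $V^\circ$ be $V$ without the members properly contained in it. These sets cover $\mathbb R^k$. The set $V^\circ$ misses $A(V)$ and $B_t(V)$, so $S_t$ is locally constant on the quiet points of $V^\circ$.

Apply (F1) to these sets of quiet points, with parameters $(u(t),c)$. Fibers of cells are connected, so the quiet points of $S_t$ form a union of such fibers. They are therefore defined by a fixed formula $\sigma(u(t),c,z)$. This settles single-position segments.

In an open segment, (F3) gives one $\sigma$ that works for all $s<t$ close to $t$. Any given $z$ is quiet at all $s<t$ sufficiently close to $t$. By Lemma 5.1, $z\in S_t$ iff $z\in S_s$ for all such $s$. Hence $\sigma^-(u(t),c,z)$ defines $S_t$. ∎

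It remains to obtain the codes from past states. This needs a small topological observation.

**Lemma 5.4.** *Near a point $z\in U$, let $U\subseteq Y'\subseteq Y$ be $C^1$ submanifolds of $\mathbb R^k$ with $\dim U<\dim Y'$. Suppose that, near $z$, a set $X$ is locally constant on $Y\setminus U$ and constant on $Y'$. Then $X$ is constant on $Y$ near $z$.*

*Proof.* If $U$ has codimension one in $Y$, then $Y'$ is open in $Y$. Otherwise, a small coordinate ball of $Y$ stays connected when $U$ is removed, so $X$ is constant on what remains. Near $z$, the manifold $Y'$ meets this remainder and contains $U$. ∎

**Lemma 5.5 (Birth).** *Let $\mathcal T$ and $\mathcal T'$ be the trees of two consecutive segments, in this order. Let $\tau$ be the segment that is a single position, or the earlier one if both are. Put $v=(u(\tau),\gamma(\tau))$ if the other segment is open with solution $\gamma$, and $v=u(\tau)$ otherwise.*

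*Then the code of each $W\in\mathcal T'\setminus\mathcal T$ is a fixed function of $v$ and of the codes of those members of $\mathcal T\cup\mathcal T'$ that properly contain $W$.*

*Proof.* Let $c$ list these codes, and let $d=\dim W$. Since $\mathbb R^k\in\mathcal T$, the variety $W$ is a child of some $V\in\mathcal T'$.

*Step 1: cells and sheets.* Apply (F1) with parameters $(v,c)$. This partitions $\mathbb R^k$ into connected analytic manifolds defined by fixed formulas, which we again call cells. Make them compatible with the varieties coded in $c$, with $A(V)$, and with the signs of all $p(u(\tau),\cdot)$. If there is an open segment, make them compatible also with the signs of all $L^jp(\gamma(\tau),\cdot)$ for $j\le\nu$. Each cell then lies inside or outside each $Z_p$.

If $W$ is the Zariski closure of a cell, we are done. Assume that it is not. The components of the closure of $A(V)$ are closures of cells, by (F2). So $W$ is a component of the closure of $B_b(V)$, for every $b$ in the later segment.

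If there is an open segment, apply (F1) again with parameters $(u,v,c)$, compatibly with the cells above and with the signs of all $L^jp(u,z)$ for $j\le\nu$. By (F3), the segment has an open subinterval $I$ with endpoint $\tau$ on which $(\gamma(t),v,c)$ stays in one projected cell. Then $I\times\mathbb R^k$ is partitioned into finitely many *sheets*
$$\Sigma=\{(t,z):t\in I,\ E(\gamma(t),v,c,z)\},$$
where $E$ is a fixed formula. Each sheet is a connected analytic manifold that projects onto $I$.

Choose $b\in I$ if the later segment is open. Otherwise let $b$ be its only position.

*Step 2: a generic piece of $W$.* The set $W\cap B_b(V)$ is Zariski dense in $W$, so it has dimension $d$. The following sets meet $W$ in smaller dimension:

- $W\setminus\operatorname{Reg}W$;
- the other components of the closure of $B_b(V)$;
- the members of $\mathcal T\cup\mathcal T'$ that do not contain $W$.

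Hence some nonempty semialgebraic set $U$, open in $W$, avoids all of them, lies in $B_b(V)$, and lies in a single cell $C$. We have $\dim C>d$, since otherwise $W$ would be the Zariski closure of $C$. Also, $C$ lies in every variety coded in $c$. To *shrink* $U$ means to replace it by a nonempty open semialgebraic subset.

If the earlier segment is a single position, let $a=\tau$. Otherwise choose $a\in I$ at which some point of $U$ is quiet. Quietness at a given position is an open condition on $C$, so we can shrink $U$ until all its points are quiet at $a$.

If there is an open segment, each $z\in U$ has finitely many non-quiet positions in $(a,b)$. By cell decomposition (F3), we can shrink $U$ so that these are continuous functions $t_1(z)<t_2(z)<\cdots$, each with its graph in one sheet.

After shrinking once more, there are positions $a=s_0<\dots<s_l=b$ at which all of $U$ is quiet, and such that each step $[s_{i-1},s_i]$ is of one of three kinds:

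- a *jump*;
- an *end step*, which has $\tau$ as an endpoint and contains no $t_j(z)$;
- an *inner step*, which lies in $I$ and contains exactly one of the functions $t_j$.

*Step 3: where constancy is lost.* Fix $z\in U$. Call a position $s$ *flat* if $S_s$ is constant on $C$ near $z$.

First, each $S_{s_i}$ is locally constant on $C\setminus U$ near $z$. Indeed, let $V_1$ be minimal among the members of the tree at $s_i$ that properly contain $W$. Then $C\subseteq V_1$, and each child of $V_1$ either equals $W$ or misses a neighborhood of $z$. So the points of $C\setminus U$ near $z$ lie outside $A(V_1)\cup B_{s_i}(V_1)$. They are quiet, which gives the claim.

Second, $a$ is flat. For $s_i=a$ the same argument applies to $z$ itself, because $W\notin\mathcal T$.

Third, $b$ is not flat. Near $z$, all points of $V$ are quiet at $b$ and outside $A(V)$, and $B_b(V)\subseteq U$. So $S_b$ is locally constant on $V\setminus U$ near $z$. If $b$ were flat, Lemma 5.4 for $U\subseteq C\subseteq\operatorname{Reg}V$ would contradict $z\in B_b(V)$.

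Hence there is an $i$ such that $s_{i-1}$ is flat and $s_i$ is not. We distinguish the kinds of this step.

**Case** jump: The signs at $\tau$ are constant on $C$. By Lemma 5.1, $s_i$ is flat, a contradiction.

**Case** end step: Let $p$ satisfy $C\cap Z_p=\emptyset$. The order $\mu$ to which $p(\gamma(t),z')$ vanishes at $t=\tau$ is the same for all $z'\in C$. Taylor's formula gives
$$p(\gamma(t),z')=(t-\tau)^{\mu}H(t,z')$$
with $H$ continuous. The function $H(\cdot,z)$ has no zero on the closed step. By compactness, neither has $H(\cdot,z')$ for $z'\in C$ near $z$. The remaining polynomials vanish identically on $C$ along the flow, and the signs of $p(u(\tau),\cdot)$ are constant on $C$. So all these $z'$ see the same signs as $z$ throughout the step. By Lemma 5.1, $s_i$ is flat, a contradiction.

**Case** inner step: Let $t^*=t_j(z)$ be its non-quiet position, and let $\Sigma\subseteq I\times C$ be the sheet that contains the graph of $t_j$. Each $p$ with $C\cap Z_p=\emptyset$ has a constant order of vanishing $\mu_p$ in $t$ along $\Sigma$, and $\mu_p\ge1$ for some $p$.

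For that $p$, the function $L^{\mu_p-1}p(\gamma(t),z')$ vanishes on $\Sigma$ and has nonzero $t$-derivative there. By the implicit function theorem, $\Sigma$ lies near $(t^*,z)$ in the graph of an analytic function of $z'$. So a neighborhood of $(t^*,z)$ in $\Sigma$ projects diffeomorphically onto a submanifold $Y'\subseteq C$. Since $t_j$ is continuous, $Y'$ contains $U$ near $z$.

For $(t',z')\in\Sigma$ and each $p$ with $C\cap Z_p=\emptyset$, Taylor's formula gives
$$p(\gamma(t),z')=(t-t')^{\mu_p}H_p(t,t',z')$$
with $H_p$ continuous. As before, $H_p(\cdot,t',z')$ has no zero on the closed step when $(t',z')$ is near $(t^*,z)$. Thus $z'$ sees the same signs before, at and after $t'$ as $z$ sees before, at and after $t^*$. By Lemma 5.1, $S_{s_i}$ is constant on $Y'$ near $z$.

If $\dim Y'>d$, then Lemma 5.4 for $U\subseteq Y'\subseteq C$ makes $s_i$ flat. So $\dim Y'=d$, and $Y'$ coincides with $W$ near $z$.

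A nonempty open subset of $\Sigma$ therefore projects onto a Zariski dense subset of $W$. Since $\Sigma$ is connected and analytic, a polynomial $\pi\in\mathbb R[z]_{\le\Delta}$ vanishes on $W$ iff it vanishes on all of $\Sigma$, and this holds iff it vanishes on some nonempty open subset of $\Sigma$. Taking the parts of $\Sigma$ over times close to $\tau$, we find that $\pi$ vanishes on $W$ iff
$$\forall z'\,\big(E(\gamma(t),v,c,z')\to\pi(z')=0\big)\quad\text{for all }t\in I\text{ sufficiently close to }\tau .$$
By (F4), this is a fixed formula in $v$, $c$ and the coefficients of $\pi$. So the code of $W$ is a fixed function of $(v,c)$. ∎

In Model 1, the inner step accounts for the two circles that the moving disc envelops.

**Theorem 5.6 (Nominal Correspondence).** *Let $\alpha$ have polynomial terms and first-order tests and domains. From $\alpha$, a history formula $\Phi$ and $K$, one can compute $N$, $M$ and decoders with the following property. Every initial part of a trace of $\alpha$ on which all configurations are $K$-simple has a correct schedule.*

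*Proof.* We treat the temporal subformulas from the inside out. We start with one mode and one nominal, which holds $\eta(0)$.

Suppose that we have decoders and a schedule $m(t)$ that are correct for the subformulas treated so far. Let $\chi=\varphi\mathbin{\mathsf S}\psi$ be the next one, and put $u(t)=(\eta(t),m(t))$. On open segments, $u$ solves an ODE of $\alpha$ extended by $m'=0$. Quantifier elimination turns $\hat\varphi$ and $\hat\psi$ into sign conditions on a finite set $\mathcal P$. So the lemmas above apply.

Refine the partition by Lemma 5.2. Subdividing a segment without changing its memory preserves a schedule.

Define finite sets of functions $\mathcal F_0\subseteq\dots\subseteq\mathcal F_k$. The set $\mathcal F_0$ contains the constant code of $\mathbb R^k$. The set $\mathcal F_{j+1}$ adds all functions obtained by substituting members of $\mathcal F_j$, with disjoint argument lists, for the code arguments of a fixed function from Lemma 5.5. A *certificate* for a variety of codimension $j$ is a function in $\mathcal F_j$ together with arguments on which it returns the code of the variety.

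We give a certificate to every tree member, one segment at a time. The first tree is $\{\mathbb R^k\}$, because $S_0=\emptyset$. In each later tree we proceed by increasing codimension. A member of the preceding tree keeps its certificate. Any other member $W$ gets one from Lemma 5.5, because the varieties that properly contain $W$ have smaller codimension and already have certificates. Consequently:

(∗) Every argument of a certificate is an argument of a certificate of the preceding segment, or one of the vectors $u(\tau)$ and $\gamma(\tau)$.

The new nominals of a segment are its old nominals, the states that occur in the arguments of its certificates, and one extra nominal. The extra nominal holds the current state on a single-position segment and keeps its value on an open segment. The number of nominals is bounded, and we pad it by repetition. The new mode records the old mode, the certificate functions, and the modes that occur in their arguments.

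This is a schedule. Indeed, the states in $u(\tau)$ and $\gamma(\tau)$ are $\eta(\tau)$ and old nominals of the two adjacent segments. The state $\eta(\tau)$ is either the current state or the extra nominal of the preceding segment. The old nominals already obey Definition 4.1. So by (∗) the new ones obey it too.

Finally, Lemma 5.3 defines $S_t$ by a fixed formula from $u(t)$ and the codes. By (F3), we can subdivide the open segments so that one formula serves each segment, and we record that formula in the mode. The decoder $D_\chi$ evaluates the recorded certificates and applies the recorded formula. All lists and bounds involved were computed without reference to the trace. ∎

**Corollary 5.7.** *Let $\alpha$ be as in Theorem 5.6. A history formula is ghostable on a set of traces of $\alpha$ iff there are $N$, $M$ and decoders for which every trace in the set has a correct schedule.*

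*Proof.* If the formula is ghostable, apply Theorem 5.6 with a large $K$. Conversely, take $y=m$ and $\rho_\chi=D_\chi$. ∎

Ghosts for the outermost formula alone would not be enough.

**Proposition 5.8.** *There are $\alpha$ and $\Phi$ such that, on traces from the zero state, $[\![\Phi]\!]_t$ is always $2$-simple, yet no decoder obtains these values from schedules with a fixed number $N$ of nominals.*

*Proof.* Take $\alpha\equiv(x_1:=*;\ x_2:=x_2+1;\ \mathbf{state}\ \lambda)^*$ and
$$\Phi\equiv\exists z_2\,\big(2z_2=x_2\wedge\mathsf{once}(\lambda\wedge x_2=z_2\wedge x_1=z_1)\big).$$
Let $r_i$ be the number chosen in round $i$. The value of $\Phi$ is $\{z_1=r_i\}$ when $x_2=2i>0$, and it is empty otherwise.

Choose $r_1,\dots,r_{4j}$ algebraically independent. After round $2j$, the nominals contain at most $N$ of these numbers, and their other entries are integers. For $j<i\le2j$, decoding after round $2i$ makes $r_i$ definable, hence algebraic, over those $N$ numbers and $r_{2j+1},\dots,r_{4j}$. So $r_i$ is one of the $N$ numbers. This gives $j\le N$ for every $j$, which is impossible. ∎

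### 5.2 Nominalization

We now relate schedules to the monitored program. The next two lemmas allow arbitrary seeds.

**Lemma 5.9 (Local Checking).** *Let a flow run from $a$ to $b>a$, and let $m^\circ$ describe the configuration at $a$. Then $m$ describes the configuration throughout $(a,b)$ iff $\mathit{Enter}(m^\circ,m,\eta(a))$ holds and $\mathit{Keep}(m,\eta(t))$ holds for all $t\in(a,b)$. In that case, the formulas $D_\chi^-(m,\eta(b),z)$ define the sets at $b$. This holds for any decoders, even if $m^\circ$ and $m$ use different ones.*

*Proof.* Necessity and the claim about $b$ follow from Lemma 5.1.

For sufficiency, induct on $\chi=\varphi\mathbin{\mathsf S}\psi$, so that $\hat\varphi$ and $\hat\psi$ are correct on $(a,b)$. Fix $z$. Cut $(a,b)$ at finitely many points, between which $\varphi$, $\psi$ and $D_\chi$ have constant truth values.

By $\mathit{Enter}$ and Lemma 5.1, $D_\chi$ agrees with $\chi$ on the first interval. The second conjunct of $\mathit{Keep}$ extends the agreement to the next cut point, and the first conjunct extends it to the next interval. Continue from left to right. ∎

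**Lemma 5.10 (Overflow).** *For each ODE one can compute a $\mathrm{FOL}_{\mathbb R}$ formula $\mathit{Over}(m,x)$ with the following meaning. The flow from the configuration that $m$ describes in $x$, with its domain ignored, has configurations that are not $K$-simple at arbitrarily small positive times.*

*Proof.* Suppose the configurations are $K$-simple for all small $t>0$. We claim that, for a computable $K'$, there are $K'$-simple sets $X_\chi\subseteq\mathbb R^{n+k}$ with
$$[\![\chi]\!]_t=\{z:(\eta(t),z)\in X_\chi\}\quad\text{for all small }t>0 .$$
Induct on $\chi$, letting $u$ consist of the state and the parameters of the sets found so far. Lemmas 5.2 and 5.3 concern one segment at a time and do not use the seeds. Together with (F3), they give constant codes and one fixed formula on some interval $(0,\delta)$. This proves the claim.

Let $w$ range over the parameters of such families $(X_\chi)$. Regard $w$ as a memory, decoded by the formula that parametrizes the $K'$-simple sets. Let $\mathit{Simple}(w,x)$ say that it describes a $K$-simple configuration. By the claim and Lemma 5.9, we may take
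$$\mathit{Over}(m,x)\equiv\neg\exists w\,\big(\mathit{Enter}(m,w,x)\wedge(\mathit{Keep}(w,x)\wedge\mathit{Simple}(w,x))^+\big).\qquad∎$$

Each run of $\mathit{init};\alpha^K$ determines a trace of $\alpha$: erase the fresh variables and their steps, and join the consecutive pieces of each ODE.

**Theorem 5.11 (Nominalization).** *For every $K$:*

1. *If a run of $\mathit{init};\alpha^K$ ends with $\mathit{ok}=1$, then its final memory describes the final configuration of its trace. Otherwise, some configuration of its trace is not $K$-simple.*
2. *Every trace of $\alpha$ is determined by some run, whatever the initial values of the fresh variables.*

*Proof.* (1) While $\mathit{ok}=1$, the memory describes the current configuration after $\mathit{init}$, after each monitored assignment and after each leg. Indeed, by Lemmas 5.1 and 5.9, the argument of each $\mathit{sync}$ defines the true sets.

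If $\mathit{sync}$ clears $\mathit{ok}$, one of these sets is not $K$-simple. If $\mathit{quit}$ clears it, the flow then continues for a positive time, and Lemma 5.10 applies.

(2) Let $J$ be the largest initial part whose configurations are all $K$-simple. Take a correct schedule for $J$ from Theorem 5.6. The run follows it, using one leg for each open segment. The program $\mathit{pick}$ can make every change of memory that Definition 4.1 permits, and all tests pass by Lemmas 5.1 and 5.9. If $J=T$, we are done. Otherwise let $t=\inf(T\setminus J)$.

**Case** $t\notin J$: The configuration at $t$ is not $K$-simple. The run reaches $t$ by a jump or at the end of its last leg, and takes the second branch of $\mathit{sync}$.

**Case** $t\in J$: A flow leaves $t$ and exceeds the budget at times arbitrarily close to $t$. So $\mathit{Over}$ holds, and the run executes $\mathit{quit}$.

In both cases $\mathit{ok}=0$ afterwards, and the monitored program can follow the rest of the trace. ∎

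### 5.3 Soundness and Completeness

**Theorem 5.12 (Soundness).** *Let $\alpha$ be as in Theorem 5.6. Both forms of* **recall** *are sound, for every history formula and every $K$.*

*Proof.* Consider a state that satisfies $\Gamma$.

For the box form, each trace of $\alpha$ is determined by a monitored run, by Theorem 5.11(2). By the premise, that run ends with $\mathit{ok}=1\wedge\hat\Phi$. By Theorem 5.11(1), $\Phi$ holds at the end of the trace.

For the diamond form, the premise supplies a run that ends with $\mathit{ok}=1\wedge\hat\Phi$. Its trace is a witness, again by Theorem 5.11(1). ∎

**Theorem 5.13 (Relative Completeness).** *Let $\alpha$ be as in Theorem 5.6, let $\Gamma$ consist of dL formulas, and let $\Phi$ be ghostable on the traces of $\alpha$ that start in $\Gamma$. If $\Gamma\vdash[\alpha]\Phi$ or $\Gamma\vdash\langle\alpha\rangle\Phi$ is valid, then so is its premise under* **recall** *$K$ for all large $K$. Hence every relatively complete calculus for dL, extended by* **recall***, proves the sequent from the same oracle.*

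*Proof.* For large $K$, all configurations on these traces are $K$-simple. By Theorem 5.11(1), every monitored run from $\Gamma$ ends with $\mathit{ok}=1$, and it satisfies $\hat\Phi$ iff its trace satisfies $\Phi$. This proves the box premise. For the diamond premise, apply Theorem 5.11(2) to a witnessing trace. ∎

This applies to the sequent calculus of [22], and through the completeness theorem of [6] to Kaisar. The oracle can be removed when the ghosts come with arithmetic invariants.

**Definition 5.14 (Ghost proofs).** An *assertion* is a set of configurations of the form
$$\mathcal A=\{(x,(\{z:\rho_\chi(y,x,z)\})_\chi):P(y,x)\},$$
where $P$ and the $\rho_\chi$ are $\mathrm{FOL}_{\mathbb R}$ formulas and $y$ is any tuple of ghost variables. A triple $\{\mathcal A\}\beta\{\mathcal B\}$ is *true* if every trace of $\beta$, resumed from a configuration in $\mathcal A$, ends in $\mathcal B$.

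A *ghost proof* of $\Gamma\vdash[\alpha]\Phi$ is a derivation of a triple $\{\mathcal A\}\alpha\{\mathcal B\}$ such that:

- it uses the Hoare rules for composition, choice, iteration and consequence;
- its leaves are true triples for assignments and tests, and true triples $\{\mathcal A'\}\beta\{\mathcal A'\}$ for ODEs;
- $\mathcal A$ contains every state satisfying $\Gamma$, paired with empty sets;
- $\Phi$ holds in every configuration of $\mathcal B$.

We use the theorem of Platzer and Tan [23] that their axioms derive every valid formula $P\to[\{x'=f\,\&\,Q\}]P$ with $f$ polynomial and $P,Q$ in $\mathrm{FOL}_{\mathbb R}$.

**Theorem 5.15 (Completeness for Ghost Proofs).** *Let $\alpha$ be as in Theorem 5.6, let $\Gamma$ consist of $\mathrm{FOL}_{\mathbb R}$ formulas over $x$, and let $\Phi$ have no free rigid variables. If $\Gamma\vdash[\alpha]\Phi$ has a ghost proof, then it is derivable without an oracle in the dL calculus with the axioms of [23] and* **recall***.*

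*Proof.* Choose $K$ such that all configurations in all assertions of the ghost proof are $K$-simple. For an assertion $\mathcal A$, put
$$\hat{\mathcal A}(m,x)\equiv\exists y\,\big(P(y,x)\wedge\textstyle\bigwedge_\chi\forall z\,(D_\chi(m,x,z)\leftrightarrow\rho_\chi(y,x,z))\big).$$
By induction on the ghost proof, we derive for each triple $\{\mathcal A\}\beta\{\mathcal B\}$ the formula
$$\mathit{ok}=1\wedge\hat{\mathcal A}\ \to\ [\beta^K](\mathit{ok}=1\wedge\hat{\mathcal B}).$$
The Hoare rules translate to the corresponding derived rules of dL. It remains to treat the leaves.

**Case** assignment or test: The formula is valid by Lemma 5.1. The second branch of $\mathit{sync}$ is disabled, because the new configuration lies in $\mathcal B$. There are no loops or ODEs, so symbolic execution reduces the formula to real arithmetic.

**Case** ODE: Use the loop invariant $\mathit{ok}=1\wedge\hat{\mathcal A}$. The branch guarded by $\mathit{ok}=0$ is disabled.

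In $\mathit{quit}$, no evolution of positive duration can start from $h=0\wedge\hat{\mathcal A}\wedge\mathit{Over}$, since its configurations would lie in $\mathcal A$ and so be $K$-simple. This formula is therefore an invariant of the ODE. It is derivable by [23], and it refutes the final test $h>0$.

In $\mathit{leg}$, let $\check{\mathcal A}$ be $\hat{\mathcal A}$ with $D^-$ in place of $D$. Consider
$$\mathit{ok}=1\wedge e>0\wedge\Big(\big(h=0\wedge\hat{\mathcal A}(m^\circ,x)\wedge\mathit{Enter}(m^\circ,m,x)\big)\vee\big(0<h\le e\wedge\check{\mathcal A}(m,x)\big)\Big).$$
This holds when the ODE is reached. To see that it is invariant, take an evolution of positive duration from a state that satisfies it.

If $h=0$ initially, then $m^\circ$ describes a configuration in $\mathcal A$, and $\mathit{Enter}(m^\circ,m,x)$ holds. Otherwise $0<h<e$ initially, and the domain supplies $\mathit{Keep}$. Then $m$ describes a configuration in $\mathcal A$, and $\mathit{Enter}(m,m,x)$ holds.

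In both cases $\mathit{Keep}$ holds in the interior of the evolution. By Lemma 5.9, $D^-$ defines the final configuration, and this lies in $\mathcal A$ because the triple is true. So the formula is invariant, and its invariance is derivable by [23]. After the test $h=e$, the program $\mathit{sync}$ restores $\mathit{ok}=1\wedge\hat{\mathcal A}$, as in the first case.

For the root triple, $\Gamma\vdash[\mathit{init}](\mathit{ok}=1\wedge\hat{\mathcal A})$ and $\hat{\mathcal B}\to\hat\Phi$ are valid and reduce to real arithmetic. Composing the three derivations gives the premise of **recall** $K$. ∎

## 6 Related Work

The closest work is Kaisar [6], from which we take named states, nominal terms and the form of the correspondence question. Its successor [7] resolves labels by static single assignment. It also handles games and references to hypothetical future states, which we do not treat. Neither language quantifies over the states of a run or characterizes the references that can be resolved. For a plain named state, their direct implementations are far cheaper than our construction.

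Temporal extensions of dL [21, 15, 2] give calculi for particular fragments of temporal logic. Our formulas nest "since" and real quantifiers without restriction, and the limitation is instead the semantic one of Definition 3.3. A whole run can be stored in one real number by the encoding used for relative completeness in [22], but reading it back requires modalities. Our decoders stay within real arithmetic. Local progress and completeness for semialgebraic invariants are due to Liu, Zhan and Zhao [18] and to Platzer and Tan [23].

The idea of keeping one relation for each temporal subformula is Chomicki's [10], and our configurations follow it. Checking a guessed truth signal by local conditions is the method of temporal testers [19]. The guessed durations are prophecy variables in the sense of [1]. Monitoring with real data is studied for first-order signal logic in [3, 9], for arithmetic temporal properties in [12], and for register machines in [13].

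Registers that only copy their input go back to Kaminski and Francez [17]. For data with symmetries such as equality or order, Bojańczyk, Klin and Lasota [8] represent orbit-finite automata by such registers. The real field is not orbit-finite, and our inputs vary continuously.

Defining a set from boundedly many sample points resembles sample compression in o-minimal structures [16]. There the result must agree with a finite sample. Here it must be exact on all of $\mathbb R^k$, and the sample points must be retained as the run proceeds. Iterating Zariski closures of boundaries and singular loci is a standard device of real geometry [5]. To our knowledge, the dependence statement of Lemma 5.5 and the equivalence of Corollary 5.7 are new.

## 7 Conclusion

For polynomial hybrid programs with first-order tests, nominals and finite control resolve a history formula whenever arithmetic over real ghost variables resolves each of its temporal subformulas. This includes references into choices, loops and continuous evolutions. The resulting rule is always sound and is relatively complete for ghostable formulas. With the axioms for semialgebraic invariants, it reproduces every ghost proof without an oracle.

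The construction is effective, but its bounds are large and it has not been implemented. The budget must be supplied by the author or found by search. Practical bounds on the number of nominals remain open.
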